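# A SHORT PROOF OF THE BERNSTEIN-VON MISES THEOREM FOR DOUBLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Kim's Bernstein-von Mises theorem for a survival function with a Dirichlet process prior and doubly censored data. The assumptions are the original ones. In brief, the prior has full support, the distributions are continuous apart from an atom of the left censoring time at zero, an uncensored observation is possible at every time, and the positive left censoring times are bounded away from zero and infinity. The key observation is that the residual of the self-consistency equation is a conditional expectation of a complete-data process, under the posterior as well as under sampling. One argument therefore gives both limit laws. We obtain the posterior limit on compact intervals almost surely, rather than in probability, and we use no earlier asymptotic result for censored data.

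**Key words and phrases:** Bernstein-von Mises theorem, data augmentation, Dirichlet process, doubly censored data, self-consistency.

## 1. Introduction

Consider i.i.d. lifetimes $X_1,\ldots,X_n$ with distribution function $F_0$, and i.i.d. censoring pairs $Z_i\le Y_i$ that are independent of the lifetimes. The data $\mathrm D_n$ consist of

$$
(W_i,\delta_i)=\begin{cases}(X_i,1)&\text{if } Z_i<X_i\le Y_i,\\ (Y_i,2)&\text{if } X_i>Y_i,\\ (Z_i,3)&\text{if } X_i\le Z_i,\end{cases}\qquad i=1,\ldots,n.
$$

Estimation through the self-consistency equation was studied by Turnbull (1974) and Mykland and Ren (1996). The large sample theory of the nonparametric maximum likelihood estimator (NPMLE) $\hat F_n$ is due to Chang and Yang (1987), Chang (1990), and Gu and Zhang (1993).

Give the unknown distribution $F$ a Dirichlet process prior whose finite base measure $\alpha$ has support $[0,\infty)$. Write $S=1-F$, $S_0=1-F_0$ and $\hat S_n=1-\hat F_n$. Our aim is a simple proof of Theorem 3 of Kim (2009), which states that

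$$
\mathcal L\big(\sqrt n(S-\hat S_n)\,\big|\,\mathrm D_n\big)\xrightarrow{d}\mathbb W\quad\text{on }\mathcal D[0,T]
$$

in probability. Here $\mathbb W$ is the sampling limit of $\sqrt n(\hat S_n-S_0)$, $T$ is a finite bound for the left censoring times, and Chang's conditions A1–A6, listed in Section 4, are assumed. Under the same conditions we prove almost sure convergence.

For complete data the theorem goes back to Lo (1983); see also Ray and van der Vaart (2021). Kim and Lee (2004) treated right censoring, where the posterior is explicit. Kim, Lee and Kim (2005) studied a Bayesian bootstrap for doubly censored data. Rosa (2026) obtained semiparametric Bernstein-von Mises theorems by integration by parts under the posterior, in dominated models of growing finite dimension.

The only earlier proof of the present theorem that we know of is that of Kim (2009). It constructs a measurable map from the law of the observables to the three survival functions of $X$, $Y$ and $Z$. It then identifies the posterior with the image of a Dirichlet process under this map by computing a Jacobian, and finally applies the Fredholm theory of Chang (1990). The identification does not hold in general, as an example in the Appendix shows.

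Our proof needs none of these steps. After the censored lifetimes are imputed, the residual of the self-consistency equation is the conditional expectation of a process that converges to a Brownian bridge. Jensen's inequality makes the residual tight, and dividing one characteristic function by another identifies its limit. A maximum principle for a single scalar equation then carries the limit from the residual to $F$.

Several ingredients are borrowed. The imputation is the data augmentation of Tanner and Wong (1987), which Doss (1994) used to sample this posterior. The variance subtraction behind the division is the missing information principle of Orchard and Woodbury (1972). The exact linearization of the self-consistency equation, and the plan of inverting it, follow Gu and Zhang (1993). Maximum principles have been used for the integral equations of interval censoring; see Groeneboom and Jongbloed (2014, Chapter 10). What we add is the conditional expectation argument for the posterior and a direct bound for the inverse operator.

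Section 2 puts the sampling and posterior problems in a common form. Section 3 linearizes and inverts the self-consistency equation. Section 4 states and proves the main theorem.

## 2. Sampling and Posterior Experiments

We identify a distribution with its distribution function, and write $\epsilon_x$ for the unit mass at $x$. The space $\mathcal D[0,T]$ of right continuous functions with left limits carries the norm $\|u\|=\sup_{t\le T}|u(t)|$. Weak convergence is taken in this norm, as in van der Vaart (1998, Chapter 18), and implies weak convergence in the Skorohod topology. We assume that $F_0$ is continuous with $F_0(0)=0$.

Observation $i$ says that $X_i\in A_i$, where $A_i$ is $\{W_i\}$, $(W_i,\infty]$ or $[0,W_i]$ for $\delta_i=1,2,3$, respectively. Let $F(\cdot\mid A_i)$ be $F$ conditioned on $A_i$, interpreted as $\epsilon_{W_i}$ when $\delta_i=1$. Whenever $F(A_i)>0$ for all censored $i$, define the *residual*

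$$
R_n(F)(t)=\sqrt n\Big\{F(t)-\frac1n\sum_{i=1}^nF([0,t]\mid A_i)\Big\},\qquad 0\le t\le T.
$$

The NPMLE $\hat F_n$ is any measurably chosen maximizer of $\prod_iF(A_i)$ over distributions on $[0,\infty]$. It satisfies the self-consistency equation

$$
R_n(\hat F_n)=0. \tag{2.1}
$$

To see this, differentiate the log likelihood at $\theta=0$ along the path $(1+\theta 1_{[0,t]})\,d\hat F_n/\{1+\theta\hat F_n(t)\}$.

The posterior, denoted by $\mathcal L_D(\cdot\mid\mathrm D_n)$ in Kim (2009), is

$$
\Pi_n(dF)\propto\prod_{i:\delta_i\ne1}F(A_i)\;\mathrm{DP}(\alpha_n)(dF),\qquad \alpha_n=\alpha+\sum_{i:\delta_i=1}\epsilon_{W_i}. \tag{2.2}
$$

We study two experiments side by side. Each produces a distribution $F$ and a complete sample $X_1^*,\ldots,X_n^*$.

- *Sampling:* The data are random, $F=F_0$, and $X_i^*=X_i$.
- *Posterior:* The data sequence is fixed and $F$ is drawn from $\Pi_n$. Given $F$, the $X_i^*$ are drawn independently from $F(\cdot\mid A_i)$.

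In both experiments, given $\mathcal G=\sigma(F,\mathrm D_n)$, the $X_i^*$ are independent with laws $F(\cdot\mid A_i)$. In the sampling experiment this holds because $A_i$ is the cell containing $X_i$ in a partition that depends only on $(Y_i,Z_i)$.

Let $H_n$ be the empirical distribution of the $X_i^*$, and put $B_n=\sqrt n(F-H_n)$. In both experiments we then have the basic identity

$$
R_n(F)=E(B_n\mid\mathcal G). \tag{2.3}
$$

The process $B_n$ is covered by complete-data theory. Let $\mathbb B$ be a standard Brownian bridge.

**Lemma 1.** *In both experiments, $\sup_nE\|B_n\|^2<\infty$. If $\|F-F_0\|\to0$ in probability, then $B_n\xrightarrow{d}\mathbb B\circ F_0$.*

**Proof.** In the sampling experiment, these assertions follow from the Dvoretzky-Kiefer-Wolfowitz inequality $\Pr(\|B_n\|>x)\le2e^{-2x^2}$ and Donsker's theorem (van der Vaart (1998, Chapter 19)).

In the posterior experiment, the joint law of $F$ and the imputed values is proportional to

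$$
\mathrm{DP}(\alpha_n)(dF)\prod_{i:\delta_i\ne1}1_{A_i}(x_i)F(dx_i).
$$

The indicators do not involve $F$. By conjugacy (Ferguson (1973)), the law of $F$ given the complete sample is therefore $\mathrm{DP}(\alpha+nH_n)$.

Put $a=\alpha[0,\infty)$, $N=n+a$ and $\tilde H=(\alpha+nH_n)/N$, so that $\|\tilde H-H_n\|\le a/N$. Let $\Gamma$ be a standard gamma process independent of $H_n$. Ferguson's gamma representation lets us take $F(t)=\Gamma(N\tilde H(t))/\Gamma(N)$. Then

$$
B_n=\sqrt{n/N}\;\beta_N\circ\tilde H+\sqrt n(\tilde H-H_n), \tag{2.4}
$$

where, for $0\le s\le1$,

$$
\beta_N(s)=\sqrt N\Big\{\frac{\Gamma(Ns)}{\Gamma(N)}-s\Big\}=\frac{M_N(s)-sM_N(1)}{\Gamma(N)/N},\qquad M_N(s)=\frac{\Gamma(Ns)-Ns}{\sqrt N}.
$$

The normalized process $\beta_N$ is independent of $\Gamma(N)$, and $E\{\Gamma(N)/N\}^2\ge1$. Doob's inequality thus gives $E\sup\beta_N^2\le4E\sup M_N^2\le16$. This proves the first assertion, and shows that $\|F-\tilde H\|\to0$ in probability.

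The process $\Gamma$ is monotone, and at the integers it is a random walk with standard exponential steps. By Donsker's theorem, $M_N$ converges to Brownian motion, so $\beta_N\xrightarrow{d}\mathbb B$. If $\|F-F_0\|\to0$ in probability, then so does $\|\tilde H-F_0\|$. The second assertion follows from (2.4) and the continuity of $\mathbb B$. $\square$

## 3. Inverting the Self-Consistency Equation

This section is deterministic. Fix $0<\tau<T$, and call $F$ *admissible* if $F(\tau)>0$ and $F(T)<1$.

### 3.1. An exact linear identity

For an admissible $F$ and finite measures $\mu$ on $[0,T]$ and $\nu$ on $[\tau,T]$, define an operator $L=L_{F,\mu,\nu}$ on $\mathcal D[0,T]$ by

$$
Lu(t)=u(t)-\int_{[0,t]}\Big\{u(t)-u(y)\frac{S(t)}{S(y)}\Big\}\mu(dy)-\int_{(t,T]}\Big\{u(t)-u(z)\frac{F(t)}{F(z)}\Big\}\nu(dz). \tag{3.1}
$$

Suppose that all left censored observations lie in $[\tau,T]$. For $k=2,3$, let $Q_{nk}$ be the restriction of $n^{-1}\sum_{i:\delta_i=k}\epsilon_{W_i}$ to $[0,T]$. If $F$ and $G$ are admissible and their residuals are defined, then

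$$
R_n(F)-R_n(G)=L_{F,\mu,\nu}\sqrt n(F-G),\qquad d\mu=\frac{dQ_{n2}}{1-G},\quad d\nu=\frac{dQ_{n3}}{G}. \tag{3.2}
$$

Indeed, with $u=F-G$, the difference $F([0,t]\mid A_i)-G([0,t]\mid A_i)$ equals

$$
\frac{u(t)-u(y)S(t)/S(y)}{1-G(y)}\qquad\text{or}\qquad\frac{u(t)-u(z)F(t)/F(z)}{G(z)}
$$

for an observation right censored at $y\le t$ or left censored at $z>t$, respectively. In all other cases it is zero.

### 3.2. Existence of $L^{-1}$

Let $J=[0,T]\cup\{\infty\}$, where the last point stands for all times after $T$. Define

$$
g(x)=1-\mu[0,x)-\nu[x,T],\qquad x\in J,
$$

with $[\infty,T]=\emptyset$. Note that $g$ does not depend on $F$.

**Theorem 1.** *If $F$ is admissible and $g\ge c>0$ on $J$, then $L$ is a bijection of $\mathcal D[0,T]$ with $\|L\|\le1$ and $\|L^{-1}\|\le6/c^2$.*

**Proof.** In (3.1), the coefficient $1-\mu[0,t]-\nu(t,T]$ of $u(t)$ is positive, and both ratios lie in $[0,1]$. Hence $\|L\|\le1$.

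We next show that

$$
\|u\|\le6c^{-2}\|Lu\|. \tag{3.3}
$$

By density, we may take $u$ to be a step function with finitely many jumps. Put $r=Lu$. Set $u=r=0$ at $0-$ and at $\infty$, and $F(\infty)=1$, so that $du$, $dr$ and $dF$ are measures on $J$. As functions of $t$, the two integrands in (3.1), multiplied by $1\{y\le t\}$ and $1\{t<z\}$, are the distribution functions of

$$
1\{x>y\}\Big\{du(x)+\frac{u(y)}{S(y)}dF(x)\Big\}\quad\text{and}\quad1\{x\le z\}\Big\{du(x)-\frac{u(z)}{F(z)}dF(x)\Big\}.
$$

By Fubini's theorem,

$$
g\,du=dr+V\,dF,\qquad V(x)=\int_{[0,x)}\frac uS\,d\mu-\int_{[x,T]}\frac uF\,d\nu. \tag{3.4}
$$

Suppose that $u(t)>0$. Let $[s,s')$ be the largest interval of $J$ that contains $t$ and on which $u>0$. Then $u(s-)\le0$ and $u(s')\le0$, and $V$ is nondecreasing on $[s,s']$. If $V(t)\le0$, then $V\le0$ on $[s,t]$, and (3.4) gives

$$
u(t)\le u(t)-u(s-)\le\int_{[s,t]}\frac{dr}g.
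$$

If $V(t)>0$, then $V>0$ on $(t,s']$, and (3.4) gives

$$
u(t)\le u(t)-u(s')\le-\int_{(t,s']}\frac{dr}g.
$$

Since $g(0)$ and $g(\infty)$ are positive, $\mu$ and $\nu$ each have mass at most one. So $1/g$ is bounded by $1/c$ and has variation at most $2/c^2$. Integration by parts bounds either integral by $2\|r\|(1/c+2/c^2)\le6\|r\|/c^2$. Applying the same argument to $-u$ proves (3.3).

For surjectivity we use the standard method of continuity. For $0\le\lambda\le1$, the operator $I+\lambda(L-I)$ equals $L_{F,\lambda\mu,\lambda\nu}$, so it also satisfies (3.3). If it is invertible at $\lambda$, a Neumann series shows that it is invertible at every $\lambda'\in[0,1]$ with $|\lambda'-\lambda|<c^2/12$. Finitely many such steps lead from $I$ to $L$. $\square$

## 4. The Main Theorem

Let $S_Y$ and $S_Z$ be the true survival functions of the censoring times. The conditions of Chang (1990) and Kim (2009) are as follows.

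A1. $X_i$ is independent of $(Y_i,Z_i)$.

A2. $Z_i\le Y_i$ almost surely.

A3. $S_Y(t)>S_Z(t)$ for every $t>0$.

A4. $S_0$, $S_Y$ and $S_Z$ are continuous on $[0,\infty)$, and $0<S_0(t)<1$ for every $t>0$.

A5. $S_0(0)=S_Y(0)=1$, and all three survival functions vanish at infinity.

A6. For some $0<\tau<T<\infty$, we have $\Pr(Z_i=0)>0$, $\Pr(0<Z_i<\tau)=0$ and $\Pr(Z_i\le T)=1$.

Let $\mu_0$ and $\nu_0$ be the laws of $Y_1$ and $Z_1$ restricted to $[0,T]$ and $[\tau,T]$, respectively, and put $L_0=L_{F_0,\mu_0,\nu_0}$. The corresponding function $g_0$ equals $S_Y-S_Z$ on $[0,T]$, and $g_0(\infty)=g_0(T)$. By A3–A6, it is continuous and $g_0\ge2c$ for some $c>0$. Thus $L_0$ is invertible by Theorem 1.

**Theorem 2.** *Assume A1–A6, and let the finite base measure $\alpha$ have support $[0,\infty)$. There is a continuous centered Gaussian process $\mathbb G$ on $[0,T]$ with the covariance of $t\mapsto F_0([0,t]\mid A_1)$, and $\mathbb W=L_0^{-1}\mathbb G$ is also continuous, centered and Gaussian. On $\mathcal D[0,T]$,*

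$$
\sqrt n(\hat S_n-S_0)\xrightarrow{d}\mathbb W
$$

*and, for almost every data sequence,*

$$
\mathcal L\big(\sqrt n(S-\hat S_n)\,\big|\,\mathrm D_n\big)\xrightarrow{d}\mathbb W.
$$

The first limit identifies $\mathbb W$ with the process of Chang (1990). The second implies weak convergence in probability, which is Theorem 3 of Kim (2009).

**Proof of Theorem 2.** Almost every data sequence has the following three properties.

(a) All left censored observations lie in $[\tau,T]$, and there are uncensored observations in $[0,\tau]$ and in $(T,\infty)$. Hence $\hat F_n$ is admissible for large $n$.

(b) With $dQ_2=S_0\,d\mu_0$ and $dQ_3=F_0\,d\nu_0$, we have $Q_{nk}\to Q_k$ uniformly over intervals, for $k=2,3$.

(c) $\|R_n(F_0)\|=o(\sqrt n)$.

Property (a) follows from A3–A6, and (b) is the Glivenko-Cantelli theorem. For (c), the $F_0(\cdot\mid A_i)$ are i.i.d. distribution functions with continuous mean $F_0$. The strong law and monotonicity make their average converge uniformly.

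In the posterior experiment we fix a sequence satisfying (a)–(c). Posterior draws are almost surely admissible because $\alpha$ has full support. From now on we treat the two experiments together.

Approximation by step functions turns (b) into the following statement. If $f_n\to f\in\mathcal D[0,T]$ uniformly, then

$$
\sup_I\Big|\int_If_n\,dQ_{nk}-\int_If\,dQ_k\Big|\to0, \tag{4.1}
$$

where $I$ ranges over intervals. For $k=3$, only the values on $[\tau,T]$ matter. The statement also holds with both convergences in probability.

*Step 1: Consistency.* Take $G=F_0$ in (3.2). By (4.1), the associated function $g$ converges uniformly to $g_0$. Put $C=6/c^2$. For all large $n$, Theorem 1 gives

$$
\sqrt n\|F'-F_0\|\le C\|R_n(F')-R_n(F_0)\|
$$

for every admissible $F'$ whose residual is defined. Taking $F'=\hat F_n$ and using (2.1) and (c), we get $\|\hat F_n-F_0\|\to0$.

Now take $F'=F$, and write $R_n=R_n(F)$. By (2.3) and Lemma 1, $E\|R_n\|\le E\|B_n\|=O(1)$. Hence $\|F-F_0\|\to0$ in probability, and Lemma 1 yields $B_n\xrightarrow{d}\mathbb B\circ F_0$.

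*Step 2: The limit of the residual.* Let $\omega_\eta(u)=\sup_{|s-t|\le\eta}|u(s)-u(t)|$. By (2.3), Jensen's inequality, and the uniform integrability given by Lemma 1,

$$
\limsup_nE\,\omega_\eta(R_n)\le\lim_nE\,\omega_\eta(B_n)=E\,\omega_\eta(\mathbb B\circ F_0).
$$

The right side tends to zero as $\eta\downarrow0$, so $R_n$ is asymptotically equicontinuous.

For the finite-dimensional laws, fix a finite sum $h=\sum_j\lambda_j1_{[0,t_j]}$ with $t_j\le T$. Write $B_n(h)=\sum_j\lambda_jB_n(t_j)$, and define $R_n(h)$ in the same way. Given $\mathcal G$,

$$
B_n(h)-R_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\big\{E(h(X_i^*)\mid\mathcal G)-h(X_i^*)\big\}
$$

is a normalized sum of independent, centered, uniformly bounded variables. Its conditional variance is $\sigma_n^2=n^{-1}\sum_i\operatorname{Var}_F(h\mid A_i)$. By Taylor expansion, its conditional characteristic function at $1$ is $e^{-\sigma_n^2/2}+O(n^{-1/2})$, with a constant that depends only on $h$.

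Only censored observations with $W_i\le T$ contribute to $\sigma_n^2$, and for these $F_0(A_i)\ge\min\{F_0(\tau),S_0(T)\}>0$. By Step 1, replacing $F$ by $F_0$ therefore changes $\sigma_n^2$ by $o_P(1)$. For each type of censoring, $\operatorname{Var}_{F_0}(h\mid A_i)$ is a continuous function of $W_i$. So (4.1) gives, in probability,

$$
\sigma_n^2\to\sigma^2:=E_0\operatorname{Var}_0\{h(X_1)\mid A_1\},
$$

where the subscript $0$ refers to the true law of $(X_1,Y_1,Z_1)$.

Since $R_n$ is $\mathcal G$-measurable, conditioning on $\mathcal G$ now gives

$$
Ee^{\mathrm iB_n(h)}=e^{-\sigma^2/2}\,Ee^{\mathrm iR_n(h)}+o(1).
$$

The left side tends to $\exp\{-\operatorname{Var}_0h(X_1)/2\}$. Dividing by $e^{-\sigma^2/2}$ and using the law of total variance, we obtain

$$
Ee^{\mathrm iR_n(h)}\to\exp\Big[-\tfrac12\operatorname{Var}_0E_0\{h(X_1)\mid A_1\}\Big].
$$

Together with equicontinuity, this proves that $R_n\xrightarrow{d}\mathbb G$ and that $\mathbb G$ has continuous paths (van der Vaart (1998, Theorem 18.14 and Lemma 18.15)).

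It follows that $L_0^{-1}R_n\xrightarrow{d}\mathbb W$, which is centered Gaussian as a bounded linear image of $\mathbb G$. Since $\mu_0$ and $\nu_0$ have no atoms and $F_0$ is continuous, $L_0u-g_0u$ is continuous for every $u$. Hence $\mathbb W$ is continuous.

*Step 3: From the residual to $F$.* Let $U_n=\sqrt n(F-\hat F_n)$, and let $L_n$ be the operator in (3.2) with $G=\hat F_n$. By (2.1), $L_nU_n=R_n$.

By Step 1 and (4.1), the function $g$ associated with $L_n$ converges uniformly to $g_0$. With probability tending to one, Theorem 1 thus gives $\|L_n\|\le1$ and

$$
\|U_n-L_0^{-1}R_n\|\le C\,\|(L_0-L_n)L_0^{-1}R_n\|. \tag{4.2}
$$

For each fixed $u\in\mathcal D[0,T]$, we have $\|(L_0-L_n)u\|\to0$ in probability. This follows from (3.1) and Step 1, by applying (4.1) to $1/\hat S_n$ and $u/(S\hat S_n)$ for $k=2$, and to $1/\hat F_n$ and $u/(F\hat F_n)$ for $k=3$.

Let $\varepsilon>0$. Since $L_0^{-1}R_n$ has a tight weak limit, there is a finite set $K\subset\mathcal D[0,T]$ such that, for large $n$, $L_0^{-1}R_n$ is within $\varepsilon$ of $K$ with probability at least $1-\varepsilon$. On this event, the right side of (4.2) is at most

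$$
2C\varepsilon+C\max_{u\in K}\|(L_0-L_n)u\|=2C\varepsilon+o_P(1).
$$

Therefore $U_n\xrightarrow{d}\mathbb W$ in both experiments.

In the sampling experiment, $U_n=\sqrt n(\hat S_n-S_0)$. In the posterior experiment, $U_n=-\sqrt n(S-\hat S_n)$. Since $\mathbb W$ and $-\mathbb W$ have the same law, both assertions follow. $\square$

Condition A6 remains true when $T$ is increased. Applying Theorem 2 to $T,T+1,\ldots$ thus gives both limits on $\mathcal D[0,\infty)$ with its usual Skorohod topology, the form announced in the introduction of Kim (2009). We make no claim about the uniform norm on the whole half-line.

## A. Appendix

Theorem 2 of Kim (2009) asserts that (2.2) coincides with an indirect posterior, obtained by placing the Dirichlet process on the law of the observables. The following example shows that the two can differ. Nothing above depends on it.

Take $n=2$, with one observation right censored at $y>0$ and the other left censored at $z>y$. Let $\alpha$ be atomless, with unit mass on each of $[0,y]$, $(y,z]$ and $(z,\infty)$. Let $a_1,a_2,a_3$ be the masses of $F$ on these intervals. By (2.2), the posterior density of $(a_1,a_3)$ on the triangle $\Delta=\{a_1,a_3>0,\ a_1+a_3<1\}$ is

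$$
\tfrac{24}5(1-a_1)(1-a_3). \tag{A.1}
$$

In the indirect posterior, the three uncensored masses $d_1,d_2,d_3$ and the two censored masses $e,f$ are jointly uniform on the simplex. Write $p$ for the mass of $Y$ at $y$ and $q$ for the mass of $Z$ at $z$. Equations (2.1) of Kim (2009) become

$$
d_1=(1-q)a_1,\quad d_2=(1-p-q)a_2,\quad d_3=(1-p)a_3,\quad e=p(1-a_1),\quad f=q(1-a_3).
$$

These equations define a bijection from $\Delta\times\Delta$ onto the open simplex. Indeed, after $p$ and $q$ are eliminated, they characterize the unique maximizer of the strictly concave function $\sum_jd_j\log a_j+e\log(1-a_1)+f\log(1-a_3)$ over probability vectors $a$.

The Jacobian is

$$
\frac{\partial(d_1,d_3,e,f)}{\partial(a_1,a_3,p,q)}=(1-p)(1-q)(1-a_1)(1-a_3)-pq\,a_1a_3>0.
$$

It does not split into a function of $a$ times a function of $(p,q)$, contrary to Lemma 1 of Kim (2009). The uniform density on the simplex is $24$, and the integrals of $(1-p)(1-q)$ and $pq$ over $\Delta$ are $5/24$ and $1/24$. The indirect posterior density of $(a_1,a_3)$ is therefore

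$$
5(1-a_1)(1-a_3)-a_1a_3,
$$

which differs from (A.1).
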